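# Sparse Fourier Transform with a Verification Oracle: Optimal Samples, Optimal Calls, Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Song equipped the sparse Fourier transform with an oracle that reveals any requested coefficient exactly. We ask how many time-domain samples a budget of $q$ oracle calls saves. For $(1+\epsilon)$-approximate $\ell_2/\ell_2$ recovery with $k$-sparse output, we show that the optimal number of samples is

$$\Theta\Big(\frac{k}{\epsilon}\log\frac nq+\frac{k^2}{\epsilon^2q}\Big)$$

for all $Ck\le q\le cn$, whenever this quantity is $O(n/\log(n/k))$. The algorithm uses uniformly random samples, works on every finite abelian group, and needs no assumption on the signal. The lower bound allows full adaptivity in both domains. As $\epsilon\to0$ with $k/\epsilon\le q=o(n)$ and $(k/\epsilon)\log(n/k)=o(n)$, we also find the leading constant: the discrete Fourier transform takes $(1+o(1))\frac{k}{2\epsilon}\ln\frac nq$ samples, and the Walsh–Hadamard transform takes twice as many.

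## 1. Introduction

The sparse Fourier transform asks for the largest entries of a spectrum $x\in\mathbb C^n$, given a few of the samples

$$(Fx)_t=\sum_{i=1}^n x_i\exp(-2\pi\mathbf i\,ti/n),\qquad t\in[n].$$

Most algorithms alternate between locating frequencies and estimating their coefficients [2–6]. Cao and Song [1] isolate the first task by supplying a *verification oracle*, which returns $x_i$ for any requested $i$. Such an oracle exists in their data structure, where $x=Uh$ and each entry is a quadratic form that can be evaluated directly. For constant accuracy, their algorithm takes $O(k\log n\log(n/k))$ samples and verifies $O(k)$ coordinates.

They ask how few oracle calls are needed. The answer depends on the number of samples: $n$ samples make the oracle unnecessary, and $n$ calls make the samples unnecessary. This leads to the question of this paper.

> *What is the exchange rate between Fourier samples and oracle calls?*

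We find two regimes. Up to about $k/\epsilon$ calls, the oracle mainly settles close contests between large coefficients, and doubling the calls halves the cost of those contests. Past that point the oracle mainly discards false candidates, and doubling the calls saves an additive $\Theta(k/\epsilon)$ samples. In the second regime we determine the rate exactly.

There is an obstacle on each side. An algorithm cannot afford fresh samples for every scale of the signal. It cannot even afford a union bound over the $k$ large coordinates, since $\log(n/q)$ may be constant. A lower bound must handle algorithms that use verified coefficients to cancel noise in samples, and samples to choose what to verify next.

## 2. Related Work

**Discrete Fourier transform.** For $n$ a power of two, Indyk and Kapralov [3] and Kapralov [4] achieve $O((k/\epsilon)\log n)$ samples. They assume a tail estimate and a polynomial signal-to-noise ratio, and their output need not be $k$-sparse. Under similar assumptions, Nakos, Song and Wang [5] use $O(k\log k\log n)$ samples in any dimension at constant accuracy. Cheraghchi and Lyu [6] obtain $k$-sparse output on $(\mathbb Z/2^a\mathbb Z)^d$ from $O((k/\epsilon^2)\log n\log(k/\epsilon))$ samples and a tail estimate. These algorithms use no oracle, and those of [4, 6] run in sublinear time for small $k$. We know of no earlier tight trade-off with an oracle, and of no sharp constant for worst-case $\ell_2/\ell_2$ Fourier recovery.

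**Compressed sensing.** With arbitrary nonadaptive linear measurements, $O((k/\epsilon)\log(n/k))$ suffice [7]. Price and Woodruff [8] prove a matching bound under a mild restriction on $\epsilon$, and show that $k$-sparse output requires $\Omega(k/\epsilon^2)$. Nakos and Song [9] observe that their algorithm lists $O(k/\epsilon)$ indices containing a good $k$-set. Listing candidates and then testing them individually is also standard in two-stage group testing; see [11].

**Tools.** Our dual certificate is a variant of the golfing scheme of Gross [12] and Candès and Plan [13], with geometrically shrinking batches as in [7]. Our convex program is a square-root Lasso [14]. We use the empirical coefficient estimator of [5] and analyze it with a self-normalized inequality of the kind in [15]. In the lower bound, hiding spikes in Gaussian noise and forcing near ties both come from [8]. Analyzing adaptive sensing one coordinate at a time follows Arias-Castro, Candès and Davenport [16].

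## 3. Problem Formulation

### 3.1. Notations

Logarithms are natural unless a base is shown. Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\nu=\dim_{\mathbb R}\mathbb K$. We write $\langle a,b\rangle=\sum_i\bar a_ib_i$. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\overline S$.

We order the indices by decreasing $|x_i|$, breaking ties by index. For $Q\subseteq[n]$, let $Q_j$ be the first $\min\{j,|Q|\}$ elements of $Q$ in this order. The *head* $H$ consists of the first $k$ indices overall. Then $\sigma=\|x_{\overline H}\|_2$ is the error of the best $k$-sparse approximation.

### 3.2. Sparse Recovery with Samples and Calls

**Definition 3.1 (Flat transform).** *A matrix $F\in\mathbb K^{n\times n}$ is flat if $F^*F=nI$ and all its entries have modulus one.*

The Fourier matrix of every finite abelian group is flat. Two examples are the discrete Fourier transform (DFT) on $\mathbb Z_n$, with $\mathbb K=\mathbb C$, and the Walsh–Hadamard transform, with $\mathbb K=\mathbb R$.

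**Definition 3.2 (Sample complexity with $q$ calls).** *Fix a flat $F$, a sparsity $k$ and $\epsilon\in(0,1]$. A sample reveals one entry of $Fx$. A call reveals, or verifies, one entry of $x$. An algorithm succeeds if it outputs a $k$-sparse $y$ with*
$$\|x-y\|_2\le(1+\epsilon)\sigma .$$
*Let $m^*(q)$ be the least $m$ for which some randomized adaptive algorithm, using at most $m$ samples and $q$ calls, succeeds with probability at least $2/3$ on each $x\in\mathbb K^n$.*

Our bounds are stated in terms of
$$M(q):=\frac k\epsilon\log\frac nq+\frac{k^2}{\epsilon^2q}.$$

## 4. Our Result - An Optimal Algorithm

### 4.1. Main Result

**Theorem 4.1 (Upper bound).** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. For every flat $F$ and $Ck\le q\le n/2$, there is an algorithm that uses at most $q$ calls and $C\cdot M(q)$ samples, and succeeds on each $x$ with probability at least $1-\delta$. The sample locations are independent and uniform. The algorithm performs $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations.*

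There is no additive error, no tail estimate and no bound on the dynamic range. At constant accuracy, $O(k)$ calls and $O(k\log(n/k))$ samples suffice. This saves a factor $\log n$ over [1], and the sample count continues to fall as $q$ grows.

No algorithm without the oracle can match this from uniform samples for all $k$. When $k$ divides $n$, a coupon collector argument forces $\Omega(k\log k)$ uniform samples even if the support is known (see [4]).

The samples are fixed in advance, so they can be stored in the data structure of [1]. With $m=O(M(q))$ stored rows, an update takes $O(md^2)$ time. A query spends $O((m+q)d^2)$ time on measurement and verification, in addition to decoding.

### 4.2. The Leading Constant

**Theorem 4.2 (Sharp constant).** *Let $F$ be the DFT ($\nu=2$) or a real flat transform ($\nu=1$). Suppose that $\epsilon\to0$, that $k/\epsilon\le q=o(n)$, and that $(k/\epsilon)\log(en/k)=o(n)$. Then*
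$$m^*(q)=(1+o(1))\,\frac{k}{\nu\epsilon}\,\log\frac nq .$$
*The same holds with $2/3$ replaced by any fixed success probability in $(0,1)$.*

To leading order, multiplying the oracle budget by $e$ therefore saves $k/\epsilon$ real numbers of time-domain data.

## 5. Our Result - A Lower Bound For Adaptive Algorithms

### 5.1. Previous Results on Adaptive Sampling

Hassanieh, Indyk, Katabi and Price [2] prove that $\Omega(k\log(n/k)/\log\log n)$ adaptive Fourier samples are necessary without an oracle. The bounds of [8] concern nonadaptive measurements, and the lower bound of [1] is a conditional bound on running time. Arbitrary adaptive linear measurements reduce $\log(n/k)$ to $\log\log(n/k)$ [10]. We show that combining samples with calls gives no such gain.

### 5.2. Lower Bound by Counting Exposed Coordinates

**Theorem 5.1 (Lower bound).** *There is an absolute constant $c>0$ such that, for every flat $F$ and $k\le q\le cn$,*
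$$m^*(q)\ge c\min\Big\{M(q),\ \frac{n}{\log(en/k)}\Big\}.$$

For constant $\epsilon$ the minimum is always $\Theta(M(q))$, because $k\log^2(en/k)=O(n)$. Solving Theorems 4.1 and 5.1 for $q$ answers the question of [1]. With $m<cn/\log(en/k)$ samples, the least number of calls is
$$n\,e^{-\Theta(\epsilon m/k)}+\Theta\big(k^2/(\epsilon^2m)\big),$$
as long as this lies in the range of the two theorems.

The proof starts with a geometric fact. Samples alone expose every coordinate equally, and $q$ calls can substantially increase the exposure of only $O(q)$ coordinates.

**Lemma 5.2 (Exposure).** *Let $m,q\le n$, $|T|\le m$ and $|Q|\le q$. Let $P$ be the orthogonal projection onto the span of $\{F^*e_t\}_{t\in T}$ and $\{e_i\}_{i\in Q}$. For every $\eta>0$, at most $(1+1/\eta)q$ indices satisfy $P_{ii}>(1+\eta)m/n$.*

*Proof.* Enlarging the span cannot decrease any $P_{ii}$, so assume $|T|=m$ and $|Q|=q$. The projection onto the sample vectors alone has every diagonal entry equal to $m/n$. Hence $P_{ii}\ge m/n$ for all $i$. Also $P_{ii}=1$ on $Q$, and $\operatorname{tr}P\le m+q$. Therefore
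$$\sum_{i\notin Q}\Big(P_{ii}-\frac mn\Big)\le m-(n-q)\frac mn=\frac{mq}{n}.$$
The summands are nonnegative, so at most $q/\eta$ of them exceed $\eta m/n$. □

From now on, $g\in\mathbb K^n$ is standard Gaussian, with density proportional to $e^{-\nu\|g\|_2^2/2}$. Thus $\mathbb E|g_i|^2=1$.

**Lemma 5.3 (Finding one spike).** *Fix $b\in\mathbb K^n$, $W\subseteq[n]$ and $\mu,\eta>0$, with $(1+\eta)m<n$. Let $x=b+g+\mu e_i$, where $i$ is uniform in $W$. An algorithm with $m$ samples and $q$ calls verifies $i$ with probability at most*
$$\left(\frac{(1+1/\eta)q}{|W|}\exp\Big((1+\eta)^2\frac{\nu\mu^2m}{2n}\Big)\right)^{\eta/(1+\eta)}.$$

*Proof.* We may assume that the algorithm is deterministic. Let $\mathbb P_i$ be the law of its run for a given $i$, and let $\mathbb P_0$ be the law for $x=b+g$.

Each access is a linear functional. After dropping redundant accesses and applying Gram–Schmidt, the algorithm observes $o_j=\langle f_j,x-b\rangle$. Here the $f_j$ are orthonormal, and $f_j$ is determined by the earlier observations. Given the past, $o_j$ is standard Gaussian under $\mathbb P_0$. Under $\mathbb P_i$ it is shifted by $\mu\overline{f_{j,i}}$.

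Put $\tau=(1+\eta)m/n<1$. Stop the run just before any access that would make $\sum_j|f_{j,i}|^2$ exceed $\tau$, and let $A_i$ be the event that this stop occurs. The stopped transcript determines $A_i$. Verifying $i$ would make the sum equal to one, so it implies $A_i$. By Lemma 5.2,
$$\sum_i\mathbb P_0(A_i)\le(1+1/\eta)q.\tag{1}$$

The likelihood ratio of the stopped transcript is $\Lambda=e^{X-V/2}$, where
$$X=\nu\mu\sum_j\operatorname{Re}(f_{j,i}o_j),\qquad V=\nu\mu^2\sum_j|f_{j,i}|^2\le\nu\mu^2\tau .$$
Under $\mathbb P_0$, the increments of $X$ are conditionally centered Gaussians whose variances sum to $V$. Hence $\mathbb E_0e^{sX-s^2V/2}=1$ for every $s$. With $s=1+\eta$, this gives $\mathbb E_0\Lambda^s\le e^{s\eta\nu\mu^2\tau/2}$. By Hölder's inequality,
$$\mathbb P_i(A_i)=\mathbb E_0[\Lambda\mathbf 1_{A_i}]\le e^{\eta\nu\mu^2\tau/2}\,\mathbb P_0(A_i)^{\eta/(1+\eta)}.$$
Average over $i\in W$, and apply Jensen's inequality and (1). □

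**Lemma 5.4 (Hard instance).** *Let $\eta\in(0,1/6]$, $k\le q\le n/2$, $2k\le N\le n$ and $m<n/2$. Suppose that $\beta\ge0$ and $\mu>0$ satisfy*
$$(1-3\eta)\,k\,(2\beta\mu+\mu^2)>(2\epsilon+\epsilon^2)\big(\beta\sqrt N+(1+\eta)\sqrt n\big)^2.\tag{2}$$
*Let $S$ be a uniform $k$-subset of $[N]$, and let $x=\beta\mathbf 1_{[N]}+\mu\mathbf 1_S+g$. An algorithm with $m$ samples and $q$ calls succeeds with probability at most*
$$\frac1{\eta^2}\left[\frac{4\log(en/k)}{\mu^2}+\frac1n+\left(\frac{8q}{\eta N}\exp\Big((1+\eta)^2\frac{\nu\mu^2m}{2n}\Big)\right)^{\eta/(1+\eta)}\right].\tag{3}$$

*Proof.* Let $Y$ be the support of the output, and let $\Gamma=\max_{|A|=k}\|g_A\|_2/\sqrt k$. We first show that the three terms of (3) bound the probabilities of the events
$$\Gamma>\eta\mu,\qquad\|g\|_2>(1+\eta)\sqrt n,\qquad|Y\cap S|>\eta^2k.$$

For the first, convexity gives $e^{\Gamma^2/4}\le\frac1k\sum_ie^{|g_i|^2/4}$, and $\mathbb Ee^{|g_i|^2/4}\le\sqrt2$. So $\mathbb E\Gamma^2\le4\log(en/k)$, and Markov's inequality applies. The second bound is Chebyshev's inequality.

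For the third, let the algorithm also verify $Y$, for at most $2q$ calls in total. List $S$ in random order and condition on all its elements but one. The remaining element is uniform on a set of size at least $N/2$. Lemma 5.3 then bounds $\mathbb E|Y\cap S|/k$, and we apply Markov's inequality.

Now suppose that none of the three events occurs. Then
$$\|x_S\|_2\ge\sqrt k\,(\beta+(1-\eta)\mu),\qquad\|x_Y\|_2\le\sqrt k\,(\beta+2\eta\mu).$$
So $\|x_S\|_2^2-\|x_Y\|_2^2$ is at least the left side of (2). Also $\|x_{\overline S}\|_2\le\beta\sqrt N+(1+\eta)\sqrt n$. It follows that
$$\|x-y\|_2^2\ge\|x_{\overline S}\|_2^2+\|x_S\|_2^2-\|x_Y\|_2^2>(1+\epsilon)^2\|x_{\overline S}\|_2^2\ge(1+\epsilon)^2\sigma^2,$$
and the algorithm fails. □

*Proof of Theorem 5.1.* We may assume $m=m^*(q)<n/2$. Take $\eta=1/6$. If $\beta\sqrt N\le\sqrt n$, then (2) follows from $k(2\beta\mu+\mu^2)\ge30\epsilon n$.

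Let $\mu_0^2=C_1\log(en/k)$ for a large absolute constant $C_1$, and note that $n\ge1/c$. For $\mu\ge\mu_0$, the first two terms of (3) sum to at most $1/3$. The third must then be at least $1/3$. For an absolute constant $c_1\in(0,1)$, this gives
$$m\ge\frac{n}{2\mu^2}\log\frac{c_1N}{q}.$$
We apply this twice, with $c$ small compared to $c_1^2$.

- Take $N=n$, $\beta=0$ and $\mu^2=\max\{30\epsilon n/k,\mu_0^2\}$. Then $m=\Omega\big(\min\{k/\epsilon,\,n/\mu_0^2\}\log(n/q)\big)$.
- Take $N=\lceil e/c_1\rceil q$, $\beta=\sqrt{n/N}$ and $\mu=\max\{15\epsilon\sqrt{nN}/k,\mu_0\}$. Then $m=\Omega\big(\min\{k^2/(\epsilon^2q),\,n/\mu_0^2\}\big)$.

Together these prove the theorem. □

**Remark 5.5 (Real spectra).** The vectors $Uh$ in [1] are real. For real $x$, sampling the DFT on $T$ is equivalent to sampling it on $T\cup(-T)$, and the corresponding projection is real. The proofs above then apply with $\nu=1$ and $2m$ in place of $m$. The product $\nu m$ is unchanged, so Theorems 4.2 and 5.1 also hold for the DFT restricted to real spectra, with the same leading constant.

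## 6. Technical Overview

The algorithm maintains a set $Q$ of verified coordinates and finally outputs the $k$ largest of them. It can subtract verified coordinates from any sample exactly. It runs in three phases.

### 6.1. Peel

The first phase removes the dependence on the dynamic range, using one batch of $O(k\log(n/q))$ samples. We explain the residual samples by a vector $v$ of small $\ell_1$ norm. We then verify one index, drawn with probability proportional to $|v_i|$, and repeat.

The vector $v$ may be a poor approximation to the residual. However, the row space of the batch contains a vector $w$ that is close to $\operatorname{sgn}(x_i)$ on $H$ and has only $O(q)$ total mass above level $1/4$ (Lemma C.1). While much of the head is unverified, $w$ correlates with the residual, and hence with $v$. So each call consumes a constant amount of that mass in expectation. The same $w$ serves at every step, which removes the need for a union bound over the run.

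Standard golfing makes the error on $H$ small in $\ell_2$, which needs $\Omega(k\log k)$ samples in the worst case. With the oracle, constant accuracy in $\ell_\infty$ is enough. Each golfing round then only has to repair the few coordinates that the previous round got wrong.

### 6.2. Reduce

Peeling leaves an unverified head of $\ell_1$ norm $O(\sqrt k\sigma)$. If its $\ell_2$ norm is $2^j\sigma$, most of its energy lies on $O(k/4^j)$ coordinates. We can therefore halve the $\ell_2$ norm repeatedly with fresh batches of summable size.

### 6.3. Select

Once the residual has norm $O(\sigma)$, a batch of size $m$ estimates each coordinate to within about $\sigma/\sqrt m$. We verify the $\Theta(q)$ largest estimates. A missed head coordinate then has a verified replacement of nearly the same size. Each replacement loses $O(\sigma^2/\sqrt{mq}+\sigma^2\log(n/q)/m)$ in energy on average, which gives the two terms of $M(q)$.

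## 7. Conclusion

We determined the exchange rate between Fourier samples and verification calls up to constant factors, and asymptotically exactly in the regime $q\ge k/\epsilon$. Uniform samples chosen in advance are optimal, even against algorithms that adapt in both domains. It remains open whether the same trade-off can be reached with sublinear decoding time.

## References

[1] Y. Cao and Z. Song. Dynamic SFT with structured measurements: Fast queries, fast updates, provable guarantees. *CPAL*, 2026.

[2] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[3] P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. *FOCS*, 2014.

[4] M. Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. *FOCS*, 2017.

[5] V. Nakos, Z. Song, and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.

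[6] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.

[7] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: Optimizing time and measurements. *SIAM J. Comput.*, 2012.

[8] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[9] V. Nakos and Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. *STOC*, 2019.

[10] P. Indyk, E. Price, and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.

[11] P. Indyk, H. Ngo, and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.

[12] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[13] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[14] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

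[15] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.

[16] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

# Appendix

**Roadmap.** Section A proves a concentration bound. Section B states the algorithm and counts its costs. Section C analyzes its three phases, and Section D combines them to prove Theorem 4.1. Section E proves Theorem 4.2. Section F lists limitations.

## A. Preliminaries

A *batch of size $m$* is the matrix $\Phi\in\mathbb K^{m\times n}$ whose $j$-th row is row $t_j$ of $F$ divided by $\sqrt m$, where $t_1,\dots,t_m$ are independent and uniform in $[n]$. Computing $\Phi x$ takes $m$ samples, and $\mathbb E\,\Phi^*\Phi=I$.

**Lemma A.1 (Empirical estimator).** *Fix $r\in\mathbb K^n$, a positive $\rho\ge\|r\|_2$ and $\delta\in(0,1)$. Let $\Phi$ be a batch of size $m$, and let $\xi=\Phi^*\Phi r-r$. The event $\mathcal E=\{\|\Phi r\|_2^2\le\rho^2/\delta\}$ has probability at least $1-\delta$. For every $i$ and $s>0$,*
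$$\mathbb E|\xi_i|^2\le\frac{\rho^2}m,\qquad\Pr[\mathcal E\text{ and }|\xi_i|>s]\le4\exp\Big(-\frac{\delta ms^2}{20\rho^2}\Big).$$

*Proof.* The entry $(\Phi^*\Phi r)_i$ is the average of the independent variables $Z_j=\overline{F_{t_j,i}}(Fr)_{t_j}$. They satisfy $\mathbb EZ_j=r_i$, $\mathbb E|Z_j|^2=\|r\|_2^2$ and $\sum_j|Z_j|^2=m\|\Phi r\|_2^2$. This gives the variance bound and, by Markov's inequality, the bound on $\Pr[\mathcal E]$.

Fix $\zeta\in\{\pm1,\pm\mathbf i\}$ and put $X_j=\operatorname{Re}(\zeta(Z_j-r_i))$. On $\mathcal E$ we have $\sum_jX_j^2\le4m\rho^2/\delta$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. So for $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_jX_j-\frac{\lambda^2}2\sum_jX_j^2\Big)\le e^{m\lambda^2\rho^2/2}.$$
Consequently,
$$\Pr\Big[\mathcal E\text{ and }\sum_jX_j\ge\frac{ms}{\sqrt2}\Big]\le\exp\Big(-\frac{\lambda ms}{\sqrt2}+\frac{5\lambda^2m\rho^2}{2\delta}\Big).$$
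Take $\lambda=\delta s/(5\sqrt2\rho^2)$ and sum over the four values of $\zeta$. □

**Fact A.2.** *Let $X\ge0$ satisfy $\Pr[X>u]\le4e^{-u^2/\tau^2}$ for all $u>0$. Then $\mathbb EX^2\le4\tau^2$. If $\tau\le s\le1/8$, then $\mathbb E[X^2\mathbf 1_{X>s}]$ and $\mathbb E[X\mathbf 1_{X>s}]$ are both at most $e^{-s^2/\tau^2}$.*

*Proof.* Integrating the tail gives $\mathbb E[X^2\mathbf 1_{X>s}]\le4(s^2+\tau^2)e^{-s^2/\tau^2}$ for all $s\ge0$. For the last claim, use $X\le X^2/s$ when $X>s$. □

## B. Cost Analysis

In Sections B and C we fix $\delta\in(0,1/2)$ and an integer $p$ with $k\le p\le n$. We set
$$L=\log(en/p)\ge1,\qquad\kappa=16\sqrt{k/\delta},$$
and let $C_0$ be a sufficiently large constant depending only on $\delta$.

**Algorithm 1.** Start with $Q=\emptyset$. Every verified index is added to $Q$.

1. **Peel.** Draw one batch $\Phi$ of size $2\lceil C_0kL\rceil$. Repeat the following $\lceil36p/\delta\rceil$ times.
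   - Among $0\le j\le k$ and $v\in\mathbb K^n$ with $v_Q=0$, minimize up to a factor of two
   $$f(j,v)=\|v\|_1+\kappa\,\|\Phi(x-x_{Q_j}-v)\|_2 .$$
   - If $v\ne0$, verify one index, choosing $i$ with probability $|v_i|/\|v\|_1$.
2. **Reduce.** For $j=\lceil\log_2\sqrt k\,\rceil$ down to $1$, run $\mathrm{Screen}(\lceil C_0kL/j^2\rceil,\lceil C_0p/j^2\rceil)$.
3. **Select.** Run $\mathrm{Screen}\big(\lceil C_0(kL/\epsilon+k^2/(\epsilon^2p))\rceil,\,5p\big)$ and output $y=x_{Q_k}$.

**Procedure $\mathrm{Screen}(m,\ell)$.** Draw a fresh batch $\Phi$ of size $m$ and compute $u=\Phi^*(\Phi x-\Phi x_Q)$. Verify the $\ell$ unverified indices with the largest $|u_i|$, or all unverified indices if fewer remain.

**Lemma B.1 (Cost of Algorithm 1).** *Algorithm 1 uses $O_\delta(p)$ calls, $O_\delta(kL/\epsilon+k^2/(\epsilon^2p))$ samples and $\mathrm{poly}(n,1/\epsilon)$ arithmetic operations.*

*Proof.* The first two bounds follow from $\sum_jj^{-2}<2$ and $\lceil\log_2\sqrt k\,\rceil\le k\le p$.

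For the running time, fix $j$ and put $b=\Phi(x-x_{Q_j})$. If $b=0$, then $v=0$ is optimal. Otherwise rescale so that $\|b\|_2=1$. The columns of $\Phi$ are unit vectors, so $\|\Phi v\|_2\le\|v\|_1$. Hence $\min_vf(j,v)\in[1,\kappa]$, every minimizer has norm at most $\kappa$, and $f(j,\cdot)$ is $(1+\kappa)\sqrt n$-Lipschitz. The subgradient method reaches additive error one, and thus a factor of two, in $O(n\kappa^4)$ steps. □

## C. Correctness Proof

### C.1. The Certificate

This section constructs the vector $w$ of Section 6.1. It appears only in the analysis. We write $\operatorname{sgn}(a)=a/|a|$, with $\operatorname{sgn}(0)=0$.

**Lemma C.1 (Certificate).** *Let $\Phi$ be the batch of Peel. With probability at least $1-4\delta$, there is a vector $w=\Phi^*z$ such that:*

1. *$\|z\|_2\le\kappa/4$;*
2. *$|w_i-\operatorname{sgn}(x_i)|\le1/4$ for every $i\in H$;*
3. *the numbers $a_i=\max\{|w_i|-1/4,\,0\}$ satisfy $\sum_ia_i\le2p$;*
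4. *$\sum_{i\notin H}|w_i|^2|x_i|^2\le\sigma^2/\delta$.*

*Proof.* Put $m=\lceil C_0kL\rceil$ and $J=\lceil\frac13\log_2(16k)\rceil\le m$. Define
$$m_j=\lceil2^{-j}m\rceil,\qquad s_j=2^{-j-2},\qquad\delta_j=2^{-j}\delta,\qquad k_j=2^{-5(j-1)}k.$$
Since $\sum_{j\le J}m_j\le2m$, disjoint groups of rows of $\Phi$ give, after rescaling, independent batches $\Phi_1,\dots,\Phi_J$ of sizes $m_1,\dots,m_J$.

Start with $g_1=\operatorname{sgn}(x_H)$, and set
$$\xi_j=\Phi_j^*\Phi_jg_j-g_j,\qquad B_j=\{i\in H:|\xi_{j,i}|>s_j\},\qquad g_{j+1}=-(\xi_j)_{B_j}.$$
Let $\mathcal G_j$ be the event that $\|g_j\|_2^2\le k_j$ and $\|\Phi_jg_j\|_2^2\le k_j/\delta_j$. Put $X_{j,i}=|\xi_{j,i}|\mathbf 1_{\mathcal G_j}$.

The vector $g_j$ is independent of $\Phi_j$. By Lemma A.1, $X_{j,i}$ satisfies the hypothesis of Fact A.2 with $\tau_j^2=20k_j/(\delta_jm_j)$. We have $s_j^2/\tau_j^2\ge2^j\delta C_0L/10240$. So for large $C_0$ and all $j\ge1$,
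$$\tau_j\le s_j\qquad\text{and}\qquad e^{-s_j^2/\tau_j^2}\le\delta\,2^{-6j}\,p/n.\tag{4}$$

*The construction terminates.* Given $\|g_j\|_2^2\le k_j$, the event $\mathcal G_j$ fails with probability at most $\delta_j$. By Fact A.2 and (4),
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\|g_{j+1}\|_2^2\big]\le k\delta2^{-6j}=\delta_jk_{j+1}.$$
Apply Markov's inequality and sum over $j$. With probability at least $1-2\delta$, all of $\mathcal G_1,\dots,\mathcal G_J$ hold and $\|g_{J+1}\|_2^2\le k_{J+1}\le s_J^2$. Every nonzero entry of $g_{J+1}$ exceeds $s_J$ in modulus, so $g_{J+1}=0$. On this event, define
$$w=\sum_{j=1}^J\Phi_j^*\Phi_jg_j=g_1+\sum_{j=1}^J(\xi_j+g_{j+1}).$$

*Item 1.* Let the block of $z$ belonging to $\Phi_j$ be $\sqrt{2m/m_j}\,\Phi_jg_j$, and let $z$ vanish on unused rows. Then $w=\Phi^*z$ and
$$\|z\|_2^2\le\sum_j2^{j+1}\frac{k_j}{\delta_j}=\frac{64k}\delta\sum_j8^{-j}\le\frac{16k}{\delta}.$$

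*Item 2.* For $i\in H$ we have $|(\xi_j+g_{j+1})_i|\le s_j$, and $\sum_js_j\le1/4$.

*Item 3.* For $i\in H$, item 2 gives $a_i\le1$. For $i\notin H$ we have $|w_i|\le\sum_jX_{j,i}$, and hence $a_i\le\sum_jX_{j,i}\mathbf 1_{X_{j,i}>s_j}$. By Fact A.2 and (4), the sum of these bounds over $i\notin H$ has expectation at most $\delta p$. It therefore exceeds $p$ with probability at most $\delta$. Finally, $k+p\le2p$.

*Item 4.* Minkowski's inequality gives $\mathbb E(\sum_jX_{j,i})^2\le(\sum_j2\tau_j)^2\le1$. Apply Markov's inequality to $\sum_{i\notin H}|x_i|^2(\sum_jX_{j,i})^2$, at the cost of a further $\delta$. □

### C.2. Correctness of Peel

**Lemma C.2.** *With probability at least $1-6\delta$, Peel ends with $\|x_{H\setminus Q}\|_1\le128\sqrt k\,\sigma/\delta$.*

*Proof.* With probability at least $1-5\delta$, the conclusion of Lemma C.1 holds and $\|\Phi x_{\overline H}\|_2\le\sigma/\sqrt\delta$. Fix such a $\Phi$, and put $\Delta=\kappa\sigma/\sqrt\delta=16\sqrt k\sigma/\delta$.

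Call a step *active* if it starts with $D:=\|x_{H\setminus Q}\|_1>8\Delta$. Let $(j,v)$ be the pair chosen in an active step. We have $H\cap Q=Q_{j^*}$ for $j^*=|H\cap Q|$, and $f(j^*,x_{H\setminus Q})\le D+\Delta$. Hence
$$\|v\|_1\le f(j,v)\le2D+2\Delta\le9D/4.\tag{5}$$

Write $r=x-x_{Q_j}=x_{H\setminus Q_j}+x_{\overline H}-x_{Q_j\setminus H}$. We pair each of the three parts with $w$. Items 2, 1 and 4 of Lemma C.1 give, respectively,
$$\operatorname{Re}\langle w,x_{H\setminus Q_j}\rangle\ge\frac{3D}4,\qquad|\langle z,\Phi x_{\overline H}\rangle|\le\frac\Delta4,\qquad|\langle w,x_{Q_j\setminus H}\rangle|\le\sqrt{\frac k\delta}\,\sigma\le\frac\Delta4 .$$
The last bound uses Cauchy–Schwarz and $|Q_j|\le k$. Thus $\operatorname{Re}\langle w,r\rangle\ge3D/4-\Delta/2$.

On the other hand, $|w_i|\le a_i+1/4$ and $\|z\|_2\le\kappa/4$, so
$$\operatorname{Re}\langle w,r\rangle=\operatorname{Re}\langle w,v\rangle+\operatorname{Re}\langle z,\Phi(r-v)\rangle\le\sum_ia_i|v_i|+\frac14f(j,v).$$
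Together with (5), this gives $\sum_ia_i|v_i|\ge D/4-\Delta>D/8$. In particular $v\neq0$. By (5) again, the index $i$ verified in this step satisfies $\mathbb E[a_i]\ge1/18$, conditionally on the past.

No index is verified twice, and $\sum_ia_i\le2p$. So the expected number of active steps is at most $36p$. The quantity $D$ never increases, so if it ends above $8\Delta$, then all $\lceil36p/\delta\rceil$ steps were active. This has probability at most $\delta$. □

### C.3. Correctness of Reduce

**Lemma C.3.** *Let $b>0$ and $b\ge\sigma$. If Reduce starts with $\|x_{H\setminus Q}\|_1\le\sqrt k\,b$, then it ends with $\|x_{\overline Q}\|_2\le2b$ with probability at least $1-5\delta$.*

*Proof.* We maintain the invariant that $\|x_{H\setminus Q}\|_2\le2^jb$ before round $j$. It holds at the start because $2^j\ge\sqrt k$ there.

In round $j$, let $r=x_{\overline Q}$ and set
$$\rho=2^{j+1}b,\qquad\theta=\frac{4^jb}{8\sqrt k},\qquad\delta_j=\frac\delta{j^2}.$$
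Then $\|r\|_2\le\rho$ and $\rho^2/\theta^2=256k/4^j$. Call $i$ *bad* if $|u_i-r_i|>\theta/4$. For large $C_0$, Lemma A.1 with parameter $\delta_j$ gives
$$\Pr[\mathcal E\text{ and }i\text{ is bad}]\le4\exp\Big(-\frac{\delta C_0L\,4^j}{81920\,j^4}\Big)\le\frac{\delta_j}{8j^2}\cdot\frac pn .$$
So with probability at least $1-3\delta_j$, at most $p/j^2$ indices are bad, and the bad indices carry at most one eighth of $\|x_{H\setminus Q}\|_2^2$.

An index with $|u_i|\ge3\theta/4$ is either bad or has $|r_i|\ge\theta/2$. There are at most $p/j^2+1024k/4^j\le C_0p/j^2$ such indices, so none remains unverified. Every index that remains is therefore bad or has $|x_i|<\theta$. After the round,
$$\|x_{H\setminus Q}\|_2^2\le\frac{4^jb^2}8+\theta\sqrt k\,b=4^{j-1}b^2 .$$
The failure probabilities sum to at most $5\delta$. At the end, $\|x_{\overline Q}\|_2\le b+\sigma\le2b$. □

### C.4. Correctness of Select

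**Lemma C.4.** *Suppose that $\|x_{\overline Q}\|_2\le\rho$, with $\rho>0$. After $\mathrm{Screen}(m,5p)$, with probability at least $1-4\delta$,*
$$\|x-x_{Q_k}\|_2^2\le\sigma^2+O_\delta\Big(\frac{kL}m+\frac k{\sqrt{mp}}\Big)\rho^2 .$$

*Proof.* Let $P$ be the set of newly verified indices. We may assume $|P|=5p$, since otherwise all of $x$ is known. Let $r$ be the residual before the call, and put
$$\xi=u-r,\qquad\tau=\frac\rho{\sqrt{\delta m}},\qquad s=\tau\sqrt{20\log\frac{4n}{\delta p}} .$$
By Lemma A.1 and Markov's inequality, with probability at least $1-4\delta$,
$$|\{i:|\xi_i|>s\}|\le p,\qquad\sum_i|r_i|^2|\xi_i|^2\le\rho^2\tau^2,\qquad\|\xi_H\|_2^2\le k\tau^2 .$$

Remove from $P$ every index $j$ that satisfies one of the conditions
$$j\in H,\qquad|\xi_j|>s,\qquad|r_j||\xi_j|>\rho\tau/\sqrt p,\qquad|r_j|>\rho/\sqrt p .$$
Each condition removes at most $p$ indices, so a set $P'$ of size at least $p\ge k$ remains. Let $\theta=\min_{j\in P}|u_j|$. Every $j\in P'$ has $x_j=r_j$ and $\theta\le|r_j|+|\xi_j|$. Hence
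$$\theta\le\frac\rho{\sqrt p}+s,\qquad|x_j|^2\ge\theta^2-\frac{2\rho\tau}{\sqrt p}-s^2 .$$

Let $B$ be the part of $H$ that is still unverified. For $i\in B$ we have $|x_i|\le\theta+|\xi_i|$, so $\|x_B\|_2^2\le|B|\theta^2+2k\theta\tau+k\tau^2$. Replacing $B$ inside $H$ by $|B|$ elements of $P'$ gives a set of $k$ verified indices. The set $Q_k$ has at least as much energy. Therefore
$$\|x-x_{Q_k}\|_2^2-\sigma^2\le k\Big(2\theta\tau+\tau^2+\frac{2\rho\tau}{\sqrt p}+s^2\Big)\le k\Big(\frac{4\rho\tau}{\sqrt p}+(s+\tau)^2\Big).$$
Since $s^2=O_\delta(L\tau^2)$, the lemma follows. □

## D. Proof of Main Result

*Proof of Theorem 4.1.* It suffices to achieve failure probability $15\delta$ and then rescale $\delta$.

By Lemma B.1, Algorithm 1 makes at most $C'p$ calls for some $C'=C'(\delta)$. Take $p=\lfloor q/C'\rfloor$, which is at least $k$ when $C\ge C'$. Since $q\le n/2$, we have $L=O_\delta(\log(n/q))$. The number of samples is thus $O_\delta(M(q))$.

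If $\sigma=0$, Lemma C.2 shows that Peel verifies the whole support with probability at least $1-6\delta$, and the output is then exact.

If $\sigma>0$, apply Lemma C.2, then Lemma C.3 with $b=128\sigma/\delta$, and then Lemma C.4 with $\rho=2b$. With probability at least $1-15\delta$,
$$\|x-y\|_2^2\le\sigma^2+O_\delta\big(C_0^{-1/2}\big)\,\epsilon\sigma^2 .$$
The hidden constant does not depend on $C_0$. For large $C_0$, the right side is at most $(1+\epsilon)^2\sigma^2$. □

## E. Proof of the Sharp Constant

### E.1. A Sharp Tail Bound

The samples of a worst-case signal can have heavy tails. Even so, outside a small set of coordinates, the empirical estimator has the same tail exponent as it would under Gaussian noise.

**Lemma E.1.** *Let $F$ be as in Theorem 4.2. Fix $r$, a positive $\rho\ge\|r\|_2$, a threshold $\theta>0$ and $\eta\in(0,1/4)$. Put $\alpha=\nu\theta^2/(2\rho^2)$, and let $u=\Phi^*\Phi r$ for a batch of size $m$. There are a deterministic set $Z$ of size $O_\eta(1/\alpha)$ and an event $\mathcal E'$ of probability at least $1-16/(\eta^2m\alpha)$ such that, for all $i\notin Z$,*
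$$\Pr[\mathcal E'\text{ and }|u_i|\ge\theta]\le O_\eta(1)\,e^{-(1-4\eta)m\alpha}.$$

*Proof.* Let $\lambda=\nu\theta/\rho^2$ and $z_t=\lambda(Fr)_t$. Then $\lambda\theta=2\alpha$ and $\mathbb E_t|z_t|^2\le2\nu\alpha$, where $t$ is uniform in $[n]$. Define
$$\psi(a)=\min\Big\{\frac{a^2}{2\nu},\,2a\Big\},\qquad G(z)=\exp\big(\operatorname{Re}z-\psi(|z|)\big).$$
Let $\mathcal E'$ be the event $\sum_j\psi(|z_{t_j}|)\le(1+\eta)m\alpha$. Each summand has mean at most $\alpha$ and second moment at most $16\alpha$. Chebyshev's inequality gives the stated probability.

We claim that for each $\zeta\in\mathbb K$ of modulus one, there is a vector $R_\zeta$ with
$$\mathbb E_t\,G\big(\zeta z_t\overline{F_{t,i}}\big)\le1+|R_\zeta(i)|\quad\text{for all }i,\qquad\|R_\zeta\|_2=O(\sqrt\alpha).\tag{6}$$
Both cases use Parseval's identity $\sum_i|\mathbb E_t[h(t)\overline{F_{t,i}}]|^2=\mathbb E_t|h(t)|^2$.

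*Real case.* For real $z$ and $\chi=\pm1$, we have $G(z\chi)=e^{-\psi(|z|)}(\cosh z+\chi\sinh z)$. Moreover $\cosh z\le e^{\psi(|z|)}$ and $|\sinh z|\le|z|\cosh z$. The $\cosh$ term is thus at most one, and Parseval's identity applied to the $\sinh$ term gives (6).

*DFT case.* For $a\ge0$, expand $G(ae^{\mathbf i\phi})=\sum_{l\in\mathbb Z}c_l(a)e^{\mathbf il\phi}$. The mean of $e^{a\cos\phi}$ over $\phi$ is
$$\sum_{s\ge0}\frac{(a^2/4)^s}{(s!)^2}\le\min\{e^{a^2/4},e^a\},$$
so $c_0(a)\le1$. The second derivative of $G(ae^{\mathbf i\phi})$ in $\phi$ has modulus at most $a(1+a)e^{a-\psi(a)}=O(a)$. Hence $|c_l(a)|=O(a/l^2)$ for $l\ne0$.

Write $\zeta z_t=a_te^{\mathbf i\phi_t}$. Since $(F_{t,i})^l=F_{t,li}$, with indices modulo $n$, we may take
$$R_\zeta(i)=\sum_{l\ne0}\mathbb E_t\big[c_l(a_t)e^{\mathbf il\phi_t}\overline{F_{t,li}}\big].$$
The map $i\mapsto li$ on $\mathbb Z_n$ is at most $|l|$-to-one. By Parseval's identity, the $l$-th term has $\ell_2$ norm $O(\sqrt\alpha\,|l|^{-3/2})$ as a function of $i$. Summing over $l$ proves (6).

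Now choose a set $\mathcal N\subset\mathbb K$ of $O_\eta(1)$ numbers of modulus one, such that every $a\in\mathbb K$ has $\operatorname{Re}(\zeta a)\ge(1-\eta)|a|$ for some $\zeta\in\mathcal N$. Let $Z$ consist of the indices with $|R_\zeta(i)|>\eta\alpha$ for some $\zeta\in\mathcal N$. By (6), $|Z|=O_\eta(1/\alpha)$.

For $i\notin Z$ and $\zeta\in\mathcal N$, the product
$$\prod_{j=1}^mG\big(\zeta z_{t_j}\overline{F_{t_j,i}}\big)=\exp\Big(\lambda m\operatorname{Re}(\zeta u_i)-\sum_j\psi(|z_{t_j}|)\Big)$$
has expectation at most $e^{\eta m\alpha}$. If $\mathcal E'$ holds and $|u_i|\ge\theta$, it is at least $e^{(1-3\eta)m\alpha}$ for some $\zeta\in\mathcal N$. Markov's inequality and a union bound over $\mathcal N$ finish the proof. □

### E.2. Proof of Theorem 4.2

Let $m_0=\frac k{\nu\epsilon}\log\frac nq$. Fix $\gamma\in(0,1)$, and let $\eta>0$ be a constant that is small in terms of $\gamma$.

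**Upper bound.** First run the algorithm of Theorem 4.1 with accuracy $\eta$, failure probability $\eta$ and $\lfloor q/10\rfloor$ calls. This is allowed because $q/k\to\infty$. It uses $O_\eta(k\log(n/q))=o(m_0)$ samples. Its output is supported on $Q$, so on success the residual $r=x_{\overline Q}$ has norm at most $\rho=(1+\eta)\sigma$. If $\sigma=0$, the whole support is now verified, so assume $\sigma>0$.

Next run $\mathrm{Screen}(m,\lfloor9q/10\rfloor)$ with $m=\lceil(1+\gamma/2)m_0\rceil$, and output $y=x_{Q_k}$. Put $\xi=u-r$, and apply Lemma E.1 with
$$\theta=(1-\eta)\,\sigma\sqrt{2\epsilon/k},\qquad\alpha=\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{\nu\epsilon}k .$$
For small $\eta$ we have $(1-4\eta)m\alpha\ge(1+\gamma/4)\log(n/q)\to\infty$. Each of the following then holds with probability $1-o(1)$.

- Outside $Z$, at most $q/10$ indices have $|u_i|\ge\theta$. Indeed, their expected number on $\mathcal E'$ is $O_\eta\big(n(q/n)^{1+\gamma/4}\big)=o(q)$.
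- Inside $Z$, at most $0.6q$ indices have $|u_i|\ge\theta$. Indeed, $\mathbb E\|\xi_Z\|_2^2\le|Z|\rho^2/m=o(\rho^2)$, so their number is at most $(1+o(1))\rho^2/\theta^2\le0.6k/\epsilon$.
- We have $\|\xi_H\|_2\le\eta\sigma\sqrt{2\epsilon}$, because $\mathbb E\|\xi_H\|_2^2\le k\rho^2/m=o(\epsilon\sigma^2)$.

By the first two statements, no index with $|u_i|\ge\theta$ remains unverified. By the third,
$$\|x_{H\setminus Q}\|_2\le\sqrt k\,\theta+\|\xi_H\|_2\le\sigma\sqrt{2\epsilon}.$$
Hence $\|x-y\|_2^2\le\|x-x_{H\cap Q}\|_2^2\le(1+2\epsilon)\sigma^2$. The algorithm uses at most $(1+\gamma)m_0$ samples and succeeds with probability at least $1-\eta-o(1)$.

**Lower bound.** Let $m\le(1-\gamma)m_0$, and note that $m_0=o(n)$. Apply Lemma 5.4 with $N=n$, $\beta=0$ and $\mu^2=2(1+10\eta)\epsilon n/k$. Condition (2) becomes
$$(1-3\eta)(1+10\eta)>(1+\epsilon/2)(1+\eta)^2,$$
which holds for $\eta\le1/10$ once $\epsilon$ is small.

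The first two terms of (3) tend to zero, because $(k/\epsilon)\log(en/k)=o(n)$. For small $\eta$,
$$(1+\eta)^2\frac{\nu\mu^2m}{2n}\le(1-\gamma/2)\log\frac nq,$$
so the third term also tends to zero. Every algorithm with $m$ samples and $q$ calls therefore succeeds with probability $o(1)$ on this instance.

Since $\gamma$ and $\eta$ can be arbitrarily small, the theorem follows. □

## F. Limitations

The lower bound stops at $n/\log(en/k)$, where the largest Gaussian noise entries start to compete with the planted ones. If $M(q)$ exceeds this value, a gap of at most $O(\log(en/k))$ remains, since $n$ samples always suffice.

The upper bound requires $q\ge Ck$. It assumes exact arithmetic and adaptive oracle calls, and its decoding time is polynomial rather than sublinear.

All guarantees are for each fixed signal. The lower bound treats $x$ as a black box, so it does not constrain a data structure that exploits its knowledge of $U$ in $x=Uh$.
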